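# An Elementary Proof that Performative Events Are Predictable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A published forecast can change the outcome it is about. Perdomo (2025) proved that calibrated forecasts can be learned in spite of this feedback: run any online multicalibration algorithm against the population and mix its iterates uniformly. His proof rests on the Azuma–Hoeffding inequality. We prove the same theorem, with a smaller constant, in a few lines from first principles. We write down one product that has mean one, and a single application of the AM–GM inequality shows that it is large whenever the mixture is miscalibrated. The argument needs no moment generating function, no Taylor estimate, and no optimization over an auxiliary parameter.

## 1 Introduction

People act on forecasts. A student flagged as likely to drop out is offered a tutor, and a patient told of a cardiac risk changes her diet. A forecaster in these settings has to be right about a world that has already heard the forecast.

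Morgenstern (1928) doubted that this could be done. Simon (1954) and Grunberg and Modigliani (1954) showed by fixed point arguments that correct public forecasts exist when the response is continuous. Perdomo (2025) dropped continuity and made the answer algorithmic, by reducing the problem to online prediction. His analysis is short on the page because its main step is delegated to a concentration theorem for martingales. This leads us to ask:

<p align="center"><i>How little mathematics does it take to prove<br>that performative outcomes can be predicted?</i></p>

We show that the inequality of arithmetic and geometric means (AM–GM), Markov's inequality and a union bound are enough. The algorithm and the assumptions are unchanged.

### 1.1 Overview of Technical Results

We write $\mathcal D(f)$ for the joint law of features $x$, forecast $p$ and outcome $y$ when the predictor $f$ is deployed. Validity is measured by a class $\mathcal C$ of tests.

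**Definition 1.1.** A randomized predictor $f$ is *$\alpha$-performatively multicalibrated* with respect to $\mathcal C$ if

$$\Big|\mathop{\mathbb E}_{(x,p,y)\sim\mathcal D(f)} c(x,p)(p-y)\Big|\le\alpha\qquad\text{for all }c\in\mathcal C .$$

The result we reprove is the main theorem of Perdomo (2025, Theorem 3.4).

**Theorem (Informal).** *Take an online algorithm whose cumulative calibration error after $n$ rounds never exceeds $\mathsf{Regret}(n)$, and run it on performative data. With probability at least $1-\delta$, the uniform mixture of its iterates is $\alpha$-performatively multicalibrated for*

$$\alpha=\frac{\mathsf{Regret}(n)}{n}+2\sqrt{\frac{\log(2|\mathcal C|/\delta)}{n}} .$$

Written out in full, the earlier proof centers the residuals to form a martingale and exponentiates it. It bounds each conditional moment generating function by Hoeffding's lemma, which needs a convexity argument and a Taylor estimate. It then optimizes the exponent. We replace all of these steps by the identity $(1-u)(1+u)=1-u^2$ and one use of AM–GM. The two proofs share the remaining steps: averaging out one round at a time, Markov's inequality, and the union bound.

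The complete argument is the proof of Theorem 3.4 below, and it depends on nothing that comes after it. Afterwards we give an explicit learner for finite classes and shorten the passage from calibration to stability. We also correct the original statement in the corner case of a single test and $\delta$ close to one.

### 1.2 Related Work

**Performative Prediction.** The framework is due to Perdomo et al. (2020). The reduction studied here, including the choice of batch predictor, is due to Perdomo (2025). Farina and Perdomo (2026a) extend the approach to no-regret algorithms and performative stability. They too split the error into regret and a sum of martingale differences. Their bound in expectation needs nothing more, but their high-probability bound invokes a martingale tail inequality.

**Multicalibration & Online-to-Batch Conversion.** Multicalibration was introduced by Hébert-Johnson et al. (2018). The martingale analysis of online-to-batch conversion is classical; see Cesa-Bianchi et al. (2004), and Gupta et al. (2022) for multicalibration. Recent treatments such as Noarov and Roth (2026, Appendix A) still proceed by Azuma–Hoeffding and a union bound. This is the simplest earlier route to the theorem that we know.

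**Concentration & Betting.** Bounding a probability by a nonnegative product of mean one goes back to Ville (1939). Products of affine factors are central to the work of Waudby-Smith and Ramdas (2020) and Orabona and Jun (2021). Explicit tail bounds are usually extracted from them through a second-order estimate such as $\log(1+u)\ge u-u^2$ for $|u|\le 1/2$. Hoeffding (1963) already used AM–GM to average unequal means inside a moment generating function. See Mulzer (2018) and Kuszmaul (2025) for other elementary approaches to tail bounds.

Our contribution is to apply AM–GM to the realized and the expected residuals *together*, which removes the need for a second-order estimate. We have not seen this step elsewhere. We claim no new concentration rate: the sharp form of Hoeffding's inequality would give $\sqrt2$ in place of our constant $2$.

## 2 Preliminaries

**The Distribution Map.** A randomized predictor assigns to each $x\in\mathcal X$ a distribution $f(x)$ on $[0,1]$. A sample from $\mathcal D(f)$ is generated by

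$$x\sim\mathcal D_x,\qquad p\sim f(x),\qquad y\sim\mathcal D_y(x,p).$$

Outcomes lie in $[0,1]$. All functions and kernels are measurable, and $\mathcal D_y$ is otherwise arbitrary. Logarithms are natural.

**Tests and Signed Residuals.** Tests are functions $c:\mathcal X\times[0,1]\to[-1,1]$. We take $\mathcal C$ to be finite and nonempty, since otherwise the theorem says nothing. A *signed residual* is one of the at most $2|\mathcal C|$ functions

$$g(x,p,y)=\pm\, c(x,p)(p-y),\qquad c\in\mathcal C .$$

Each takes values in $[-1,1]$. Definition 1.1 says exactly that $\mathbb E_{\mathcal D(f)}\,g\le\alpha$ for every signed residual $g$.

## 3 Algorithmic Results

**Technical Overview.** In each round a signed residual has a realized value $a_t$ and an expected value $m_t$. The online guarantee bounds the average of the $a_t$, while the error of the mixture is the average of the $m_t$. Picture a second Nature that reweights the outcomes of round $t$ by $(1-\varepsilon a_t)/(1-\varepsilon m_t)$. We show that a transcript in which the second average exceeds the first by $2\varepsilon$ is exponentially more likely under this Nature than under the real one. Such transcripts must therefore be rare.

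We first recall the setting of Perdomo (2025).

**Definition 3.1 (Online Prediction).** In round $t$, the Learner uses the earlier rounds to choose a function $f_t:\mathcal X\to[0,1]$. Nature sees $f_t$ and picks $(x_t,y_t)\in\mathcal X\times[0,1]$. The forecast is $p_t=f_t(x_t)$.

**Definition 3.2 (Online Multicalibration).** An algorithm $\mathcal A$ for the Learner is *online multicalibrated* with respect to $\mathcal C$ at rate $\mathsf{Regret}_{\mathcal A}$ if every play of the game satisfies

$$\Big|\sum_{t=1}^T c(x_t,p_t)(p_t-y_t)\Big|\le\mathsf{Regret}_{\mathcal A}(T)\qquad\text{for all }c\in\mathcal C .$$

**Definition 3.3 (Batch Conversion).** Run $\mathcal A$ for $n$ rounds, with $(x_t,p_t,y_t)$ drawn afresh from $\mathcal D(f_t)$ in round $t$. On input $x$, the *batch predictor* $f_{\mathcal A}$ draws $t$ uniformly from $\{1,\dots,n\}$ and outputs $f_t(x)$.

If $\mathcal A$ uses internal coins, we fix them in advance, so that $f_t$ is determined by the first $t-1$ rounds.

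**Theorem 3.4.** *Let $\mathcal A$ be online multicalibrated with respect to $\mathcal C$ at rate $\mathsf{Regret}_{\mathcal A}$. Fix any distribution map, $n\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over the $n$ rounds, every $c\in\mathcal C$ satisfies*

$$\Big|\mathop{\mathbb E}_{(x,p,y)\sim\mathcal D(f_{\mathcal A})} c(x,p)(p-y)\Big|\le\frac{\mathsf{Regret}_{\mathcal A}(n)}{n}+2\varepsilon,\qquad\text{where }\ \varepsilon=\sqrt{\frac{\log(2|\mathcal C|/\delta)}{n}} .$$

*Proof.* The left side is at most $1$, so we may assume $\varepsilon<1$. Fix a signed residual $g$. Let $a_t=g(x_t,p_t,y_t)$ and $m_t=\mathbb E_{\mathcal D(f_t)}\,g$, and let $\bar a$ and $\bar m$ be their averages over $t\le n$. Then $\bar a\le\mathsf{Regret}_{\mathcal A}(n)/n$ by Definition 3.2, and $\bar m=\mathbb E_{\mathcal D(f_{\mathcal A})}\,g$ by Definition 3.3. By a union bound over $g$, it suffices to show that $\bar m-\bar a>2\varepsilon$ has probability at most $\delta/(2|\mathcal C|)$.

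Consider the positive random variable

$$W=\prod_{t=1}^n\frac{1-\varepsilon a_t}{1-\varepsilon m_t}.$$

Given the first $t-1$ rounds, $m_t$ is fixed and $a_t$ has mean $m_t$, so the $t$-th factor has mean one. Averaging out the rounds from last to first gives $\mathbb E\,W=1$.

If $\bar m-\bar a>2\varepsilon$, then the $2n$ positive numbers $1+\varepsilon a_t$ and $1-\varepsilon m_t$ have average $1-\varepsilon(\bar m-\bar a)/2<1-\varepsilon^2$. Using $|a_t|\le1$ in the numerator and AM–GM in the denominator,

$$W=\frac{\prod_t(1-\varepsilon^2a_t^2)}{\prod_t(1+\varepsilon a_t)(1-\varepsilon m_t)}\ \ge\ \frac{(1-\varepsilon^2)^n}{(1-\varepsilon^2)^{2n}}=(1-\varepsilon^2)^{-n}.\tag{1}$$

By Markov's inequality, this has probability at most $(1-\varepsilon^2)^n\le e^{-n\varepsilon^2}=\delta/(2|\mathcal C|)$. $\qquad\blacksquare$

Perdomo states the second term as $4\sqrt{L/n}$, where $L=\log|\mathcal C|+\log(1/\delta)$. Ours is $2\sqrt{(L+\log2)/n}$, which is no larger as soon as $3L\ge\log 2$. Theorem 3.4 therefore gives his bound for every $\delta$ when $|\mathcal C|\ge2$, and for $\delta\le2^{-1/3}\approx0.79$ when $|\mathcal C|=1$. This includes every case reached by his proof, which yields $\sqrt{8(L+\log 2)/n}$ and so needs $\delta\le1/2$ when $|\mathcal C|=1$. Section 5 shows that some restriction of this kind is necessary.

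The predictor is the same as his, and so is its cost. If round $t$ of $\mathcal A$ takes time at most $\mathsf{time}(t)$, a nondecreasing function, then building $f_{\mathcal A}$ takes time $O(n\cdot\mathsf{time}(n))$.

**Example Instantiation.** All that (1) needs from the Learner is an upper bound on $\prod_t(1+\varepsilon a_t)$. This is the wealth of a gambler who bets against the forecasts, and defensive forecasting (Vovk et al., 2005) is designed to keep such wealth small. We can thus obtain an end-to-end guarantee without first proving a regret bound.

**Corollary 3.5.** *Suppose every $c\in\mathcal C$ is continuous in $p$, and that $\varepsilon=\sqrt{\log(2|\mathcal C|/\delta)/n}<1$. With probability at least $1-\delta$, the batch predictor of the algorithm in Appendix A is $3\varepsilon$-performatively multicalibrated with respect to $\mathcal C$.*

*Proof Sketch.* The algorithm keeps each wealth at most $2|\mathcal C|$. Insert this into the identity in (1), and apply AM–GM to the factors $1-\varepsilon m_t$ alone. The full proof is in Appendix B. $\qquad\blacksquare$

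This avoids the term $\sqrt{|\mathcal C|/n}$ in Corollary 3.5(a) of Perdomo (2025). The logarithmic rate itself also follows from known online algorithms; see Farina and Perdomo (2026b).

## 4 Structural Results

Perdomo (2025, Theorem 4.2) also shows that a multicalibrated predictor is *performatively stable*: no benchmark does noticeably better on the data that the predictor induces. His proof uses two lemmas on loss indistinguishability and assumes binary outcomes. The standard tangent-line bound for convex losses, which Farina and Perdomo (2026c) also use to obtain stability, proves it directly for outcomes in $[0,1]$.

**Theorem 4.1.** *Let $\mathcal H$ be a class of functions $\mathcal X\to[0,1]$. Suppose $f$ is $\alpha$-performatively multicalibrated with respect to the tests $p-\frac12$ and $h(x)-\frac12$ for $h\in\mathcal H$. Then, for every $h\in\mathcal H$,*

$$\mathbb E_{\mathcal D(f)}\,\tfrac12(p-y)^2\le\mathbb E_{\mathcal D(f)}\,\tfrac12(h(x)-y)^2+2\alpha .$$

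*Proof.* Writing $h$ for $h(x)$,

$$\tfrac12(p-y)^2-\tfrac12(h-y)^2=\big(p-\tfrac12\big)(p-y)-\big(h-\tfrac12\big)(p-y)-\tfrac12(p-h)^2 .$$

The first two terms each contribute at most $\alpha$ in expectation, and the last is nonpositive. $\qquad\blacksquare$

## 5 Limits of the Reduction

One example shows both what any proof of the reduction must accomplish and why our bound has a factor of two inside the logarithm. Let $\mathcal C$ contain only the constant test $1$, and consider the folklore forecaster $p_1=1/2$, $p_t=y_{t-1}$. Its residuals telescope to $\sum_{t\le T}(p_t-y_t)=\frac12-y_T$, so it is online multicalibrated at rate $1/2$.

**Proposition 5.1.** *For this forecaster, the following hold.*

1. *If outcomes are i.i.d. with mean $\mu$ and sample mean $\bar y$, the calibration error of $f_{\mathcal A}$ is within $1/(2n)$ of $|\bar y-\mu|$.*
2. *If $\mathcal D_y(x,p)=\mathrm{Ber}(1-p)$ and $n=2$, the calibration error of $f_{\mathcal A}$ equals $1/2$ almost surely.*

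*Proof.* In the first case the signed error is $\frac1n\sum_t p_t-\mu=\bar y-\mu+(\frac12-y_n)/n$. In the second, a forecast $p$ has expected residual $2p-1$. This is $0$ for $p_1=1/2$ and $\pm1$ for $p_2=y_1\in\{0,1\}$, so the average is $\pm1/2$. $\qquad\blacksquare$

By the first part, the reduction implies Hoeffding's inequality for i.i.d. variables, up to constants. Every proof of the reduction must therefore establish such a tail bound or import one. In ours, that work is done by $\mathbb E\,W=1$ and (1).

In the second part, take $\delta=0.995$. The original bound is then $\frac14+4\sqrt{\log(1/\delta)/2}<0.46$, so it holds with probability zero rather than $1-\delta$. The statement as printed thus fails for a single test and $\delta$ near one. This has no bearing on its applications, and the form in Theorem 3.4 is valid for all $\delta$.

## 6 Discussion and Future Work

The proof uses two facts about the distribution map. Each round is sampled from the distribution of the rule deployed in that round, and a mixture of rules induces the mixture of their distributions. It therefore applies verbatim when features also react to the predictor, provided a mixture is deployed by drawing one rule and publishing it, as in Farina and Perdomo (2026a).

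We have kept the union bound, so infinite classes still need a covering argument or additional structure. It would be interesting to find an equally short algebraic proof for the unit ball of a reproducing kernel Hilbert space.

## A The Defensive Forecasting Algorithm

The following is the method of Vovk et al. (2005), applied to $2|\mathcal C|$ gamblers with a common stake $\varepsilon\in(0,1)$. For $c\in\mathcal C$, define

$$K_t^{\pm}(c)=\prod_{s\le t}\big(1\pm\varepsilon\,c(x_s,p_s)(p_s-y_s)\big),\qquad S_t(x,p)=\sum_{c\in\mathcal C}\big(K_{t-1}^+(c)-K_{t-1}^-(c)\big)\,c(x,p).$$

In round $t$, the Learner publishes this rule:

1. If $S_t(x,0)\ge0$, set $f_t(x)=0$.
2. Otherwise, if $S_t(x,1)\le0$, set $f_t(x)=1$.
3. Otherwise the continuous function $S_t(x,\cdot)$ changes sign on $[0,1]$. Let $f_t(x)$ be the root to which bisection converges.

We treat root finding as exact. Each bisection step, and each update of the wealths, takes $O(|\mathcal C|)$ evaluations of tests.

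**Proposition A.1.** *On every play, $K_n^\pm(c)\le2|\mathcal C|$ for all $c\in\mathcal C$.*

*Proof.* The wealths are positive and their total starts at $2|\mathcal C|$. In round $t$ the total changes by $\varepsilon\,S_t(x_t,p_t)(p_t-y_t)$, which is nonpositive in each of the three cases. $\qquad\blacksquare$

## B Deferred Proofs

### B.1 Proof of Corollary 3.5

Let $N=2|\mathcal C|$. Fix a signed residual and define $a_t$, $m_t$, $\bar m$ and $W$ as in the proof of Theorem 3.4, so that $\mathbb E\,W=1$. Proposition A.1 gives $\prod_t(1+\varepsilon a_t)\le N$.

If $\bar m>3\varepsilon$, then $0<1-\varepsilon\bar m<1-3\varepsilon^2\le(1-\varepsilon^2)^3$. By AM–GM, $\prod_t(1-\varepsilon m_t)\le(1-\varepsilon^2)^{3n}$. The identity in (1) now yields

$$W\ge\frac{(1-\varepsilon^2)^n}{N(1-\varepsilon^2)^{3n}}\ge\frac{e^{2n\varepsilon^2}}{N}=\frac{N}{\delta^2}.$$

By Markov's inequality, this has probability at most $\delta^2/N$. Summing over the at most $N$ signed residuals bounds the failure probability by $\delta^2\le\delta$. $\qquad\blacksquare$
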